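# Optimal Fairness Regret for Every Substitutable Allocation Rule under Unrestricted Feedback Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial semi-bandits in which the learner must give each arm a fair share of the selections while feedback is delayed or lost. Known guarantees for merit-based fairness are worst-case bounds that need a Lipschitz merit function bounded away from zero. We assume only that the fairness criterion is *substitutable*: improving one arm never increases the share of another. This covers every nondecreasing merit function, calibrated fairness, quotas and matroid selection. For every such criterion, every instance and all delay distributions, we identify one quantity that governs the fairness regret. A simple algorithm attains it up to logarithmic factors on each instance, and a matching local lower bound holds for every algorithm. One version of the algorithm does so for both reward-independent and reward-dependent delays, without knowing which it faces. As consequences, we determine the minimax regret of every nondecreasing merit function and obtain $\sqrt T$ regret for exposure proportional to the mean reward.

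## 1 Introduction

A crowdsourcing or advertising platform fills $L$ slots per round from $K$ candidates of unknown quality. Merit-based fairness asks it to select candidate $a$ with probability proportional to $f(\mu_a)$, where $\mu_a$ is the mean reward and $f$ is a merit function [19]. The means must be learned from feedback that may arrive late or never. The delay may also depend on the reward, which biases what the platform sees.

Chen et al. [3] proved sublinear fairness regret for this problem under unrestricted delays. They assume that $f$ is $M$-Lipschitz and at least $\lambda>0$, and their bounds scale with $M/\lambda$. The most natural merit functions fit poorly. The identity, which underlies fairness of exposure in ranking [18], has $\lambda=0$. The softmax merit $e^{\beta x}$ has $M/\lambda=\beta e^\beta$, and a threshold is not Lipschitz at all.

Chen et al. also leave two questions open: to prove matching lower bounds, and to handle both types of delay with one algorithm. Behind these lies a broader question. *Given a fairness criterion, an instance and its delays, how much unfairness does learning force?*

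**Main contributions.** We answer this question, up to logarithmic factors, for all substitutable criteria. The answer is a quantity $\Phi_T$. It measures how much exposure can be moved by improving arms so slightly that their own share of the selections would not reveal the change.

- **Lower bound.** Around every instance, every algorithm incurs fairness regret $\Omega(\Phi_T/\log(KT))-1$, even if it knows the delay distributions (Theorem 2).
- **Upper bound.** On every instance, our algorithm has fairness regret $O((\Phi_T+L)\log^3(KT))$ (Theorem 3). The constants are absolute, and the criterion need not be continuous. For reward-independent delays, this determines the minimax regret on every product class of instances (Corollary 4).
- **One algorithm for both delay types.** If reports identify their round, one algorithm attains the bounds of both settings (Theorem 5).
- **Explicit rates.** We find the minimax regret of every nondecreasing merit function. It is sublinear exactly when the function is continuous and positive (Theorem 6). We also obtain instance-dependent bounds for the identity, softmax and winner-takes-all criteria (Theorem 7).

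## 2 Related work

**Delayed bandit.** Joulani et al. [10] bound the cost of delay through its expectation, and Yang et al. [20] reduce delayed learning to batched learning. Lancewicki et al. [12] introduce quantile bounds and reward-dependent delays. They show that plain UCB can lose $\Omega(Kd)$ under a fixed delay $d$, and they give an algorithm unaffected by the delay of the best arm. Han [7] obtains the latter property under reward-dependent delays. Schlisselberg et al. [16] treat linear bandits, and like them we fix the estimation sample before seeing which reports arrive. All these works concern reward maximization.

**Bandit with fairness constraints.** Wang et al. [19] obtain fairness regret $\widetilde O((M/\lambda)\sqrt{KT})$ for $L=1$ without delays. Chen et al. [3] add multiple plays and delays. Both papers give hard examples for when their assumptions are dropped. Other criteria have been analyzed one at a time, including calibrated fairness [13], quotas [14] and Shapley-value merits [17]. Response-adaptive clinical trials track smooth target allocations under delay, with asymptotic guarantees [8].

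**Ideas we build on.** Substitutability is the gross substitutes condition of market design [11]. The quantity $\Phi_T$ is a modulus of continuity in the spirit of Donoho and Liu [4]. The lower bound combines Assouad's method [1] with the amplification argument for monotone events [2]. The algorithm uses the KL-UCB index [6] and a growth limit resembling slow start in congestion control [9].

## 3 Fair CMAB with General Feedback Delays

There are $K\ge2$ independent arms. Each pull of arm $a$ draws a fresh pair $(R,D)$ from an unknown law. The reward $R\in\{0,1\}$ has mean $\mu_a$, and the delay $D$ lies in $\{0,1,\dots,\infty\}$. A pull in round $t$ is reported at the end of round $t+D$.

Delays are *reward-independent* if $R$ and $D$ are independent. In the *reward-dependent* setting their joint law is arbitrary. Write
$$F_a(t)=\mathbb P_a(D\le t),\qquad d_a(q)=\min\{t:F_a(t)\ge q\},\qquad d^*(q)=\max_a d_a(q).$$

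The mean vector $\mu$ lies in a known product $\Theta=\prod_a\Theta_a$ of closed subsets of $[0,1]$. In the reward-dependent setting we take $\Theta=[0,1]^K$.

In round $t$ the learner chooses $p_t\in\mathcal P=\{p\in[0,1]^K:\sum_ap_a=L\}$. It then pulls $L$ arms with these marginal probabilities, for example by dependent rounding [5]. A fairness criterion is a known *allocation rule* $\pi:\Theta\to\mathcal P$.

**Assumption 1 (substitutability).** For all $a\ne c$, the share $\pi_a(\mu)$ is nonincreasing in $\mu_c$.

The *merit rule* of a nondecreasing function $f>0$ is
$$\pi_a(\mu)=\min\{1,\theta f(\mu_a)\},$$
where $\theta$ is the smallest multiplier for which the shares sum to $L$. Under the assumptions of [3] the cap at $1$ has no effect, and this is their optimal fair policy. If $f$ has zeros, we take the limit of the rules for $f+\epsilon$. In that limit, when fewer than $L$ arms have positive merit, these arms receive $1$ and the others share the rest equally.

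**Theorem 1.** *The following rules satisfy Assumption 1:*

1. *the merit rule of any nondecreasing $f\ge0$;*
2. *the maximum-weight base of a matroid of rank $L$, with a fixed tie-breaking order;*
3. *for $L=1$, the probability of having the largest realized reward, with uniform tie-breaking (calibrated fairness);*
4. *any convex combination of substitutable rules, such as fixed quotas with the remainder given to the best arm.*

All proofs are in Appendix A. With $p^*=\pi(\mu)$, the *fairness regret* is
$$\mathrm{FR}_T=\sum_{t=1}^T\|p_t-p^*\|_1 .$$
The reward regret $\sum_t\langle p^*-p_t,\mu\rangle_+$ of [3] is at most $\mathrm{FR}_T/2$, so our upper bounds apply to it too.

**The complexity of an instance.** We measure the distance between means by
$$\Delta(x,y)=|\arcsin\sqrt x-\arcsin\sqrt y|.$$
For a time scale $t\ge1$, let
$$\mu_a^-(t)=\mathbb P_a(R=1,D\le t),\qquad \mu_a^+(t)=1-\mathbb P_a(R=0,D\le t).$$
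These are the extreme means consistent with the reports of delay at most $t$. Each setting has a *base point* $b$ and an *information rate* $I_a(x)$, defined for $x\ge b_a$:

| Setting | $b_a$ | $I_a(x)$ |
|---|---|---|
| reward-independent | $\mu_a$ | $F_a(t)\,\Delta(\mu_a,x)^2$ |
| reward-dependent | $\mu_a^-(t)$ | $\Delta\big(\mu_a^+(t),\max\{x,\mu_a^+(t)\}\big)^2$ |

Given $\nu\in\Theta$ with $\nu\ge b$ and a set $S$ of arms, let $b^S$ equal $\nu$ on $S$ and $b$ elsewhere. A *witness at scale $t$* consists of such a $\nu$, a random set $S$ with any distribution, and numbers $\gamma_a\ge0$ satisfying
$$\gamma_a\le\mathbb E\big(\pi_a(b^S)-\pi_a(b)\big)_+,\qquad t\,\big(\pi_a(b)+\gamma_a\big)\,I_a(\nu_a)\le\tfrac1{64}\qquad\text{for all }a. \tag{1}$$
In words, arm $a$ may deserve an extra share $\gamma_a$, and $t$ rounds at the increased share would not reveal this. Define
$$\omega(t)=\sup_{\text{witnesses}}\sum_a\gamma_a\le L,\qquad \Phi_T=\max_{1\le t\le T}t\,\omega(t).$$
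We write $\Phi_T^{\rm ind}$ and $\Phi_T^{\rm dep}$ for the two settings.

No lower bound can hold at a single instance, because always playing $\pi(\mu)$ has zero regret at $\mu$. The next theorem shows that two possibilities per arm are enough.

**Theorem 2.** *Let Assumption 1 hold. Fix either setting, an instance, and a witness at a scale $t\le T$. Each arm has a low law of mean $b_a$ and a high law of mean $\nu_a$ such that every algorithm satisfies*
$$\mathbb E[\mathrm{FR}_T]\ \ge\ \frac{t\sum_a\gamma_a}{700\lceil\log_2KT\rceil}-1$$
*on one of the resulting $2^K$ instances. If $S$ is deterministic, the bound improves to $t\sum_a\gamma_a/16$.*

*During the first $t$ rounds, the low laws produce the same feedback as the given instance. In the reward-independent setting, all the laws are reward-independent and have the given delay distributions.*

**Remark.** Theorem 2 fails without Assumption 1. Take $L=1$, $T\ge K\ge4$ and no delays, and let $\bar\mu$ be the average mean. Give every arm the share $1/(2K)$, then add $\bar\mu/2$ to arm 1 and $(1-\bar\mu)/2$ to arm 2. The uniform part estimates $\bar\mu$, so regret $O(\sqrt T)$ is achievable. Yet raising arms $3,\dots,K$ from $1/2$ shows that $\Phi_T^{\rm ind}=\Omega(\sqrt{KT})$.

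## 4 Algorithm for Reward-independent Delays

Our algorithm applies the rule to upper confidence bounds. Under delay, unchecked optimism can give a large share to one untested arm after another. We therefore limit how fast an arm can gain exposure on the strength of its index.

Let $X_a(t)=\sum_{r\le t}p_{r,a}$ be the cumulative exposure of arm $a$, and set
$$\iota=\log(6KT^3),\qquad m=\lceil900\log_2(T+1)\rceil .$$
Stage $j\ge1$ consists of rounds $t_{j-1}+1,\dots,t_j$, where
$$t_{-1}=t_0=0,\qquad s_j=\lfloor t_{j-1}/m\rfloor+1,\qquad t_j=t_{j-1}+s_j .$$
The last stage is cut off at round $T$.

For a sample of $n$ rewards with mean $\hat\mu$, the *index* of arm $a$ is the largest $x\in\Theta_a$ such that
$$n\,\mathrm{kl}(\hat\mu,\max\{x,\hat\mu\})\le\iota,$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. The index is $\max\Theta_a$ if $n=0$, and $\min\Theta_a$ if no $x$ qualifies.

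> **Algorithm 1: Slow-start Fair UCB with Delays (SFUCB-D)**
>
> For each stage $j=1,2,\dots$:
>
> 1. For each arm, compute the index $U_{j,a}$ from all its reports so far.
> 2. Give each arm the allowance $c_{j,a}=X_a(t_{j-2})+1$.
> 3. In each round $t$ of the stage:
>    - call arm $a$ *open* if $X_a(t-1)-X_a(t_{j-1})<c_{j,a}$, and *closed* otherwise;
>    - set $z_{t,a}=U_{j,a}$ for open arms and $z_{t,a}=\min\Theta_a$ for closed arms;
>    - play $p_t=\pi(z_t)$.

The algorithm evaluates $\pi$ once per round. It uses only the number and the sum of each arm's reports, as in [3]. Since it plays only values of $\pi$, every selection vector obeys any quota or matroid constraint built into the rule.

**Theorem 3.** *Under Assumption 1 and reward-independent delays, SFUCB-D satisfies, on every instance,*
$$\mathbb E[\mathrm{FR}_T]=O\big(\iota^3\,\Phi_T^{\rm ind}+L\iota^2\big).$$

The proof has two ideas. First, the allowances ensure that most of the exposure misplaced by optimism within a stage forms a witness. Second, an arm can be closed in only $O(\log T)$ stages, and stages are short. The exposure lost through closing is therefore a small fraction of the regret itself.

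Theorems 2 and 3 together give the following.

**Corollary 4.** *For every substitutable rule, every product class $\Theta$ and all reward-independent delay distributions, the minimax expected fairness regret over $\Theta$ is $\sup_{\mu\in\Theta}\Phi^{\rm ind}_T$, up to factors polylogarithmic in $KT$ and an additive $O(L\iota^2)$. This holds whether or not the learner knows the delay distributions.*

## 5 Algorithm for Reward-dependent Delays

When delays depend on rewards, the index can be biased in either direction. The algorithms of [3, 12] widen their confidence intervals to cover the missing rewards, which is wasteful if the delays are in fact independent. We keep the narrow index and change only its sample. In this section each report reveals the round of its pull, which [3] does not assume. Let
$$\tau_j=\lfloor s_j/(3072\,\iota)\rfloor .$$

> **Algorithm 2: SFUCB-D with Mature samples (M-SFUCB-D)**
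>
> Run Algorithm 1, but compute $U_{j,a}$ only from the pulls made by round $t_{j-2}$ whose delay was at most $\tau_j$.

Since $s_j\le3s_{j-1}$, we have $\tau_j\le s_{j-1}$. All these pulls have therefore been reported when stage $j$ starts.

**Theorem 5.** *Under Assumption 1, M-SFUCB-D satisfies, on every instance,*
$$\mathbb E[\mathrm{FR}_T]=O\big(\iota^3\,\Phi_T^{\rm dep}+L\iota^2\big).$$
*If the delays are reward-independent, the same algorithm also satisfies the bound of Theorem 3.*

Theorem 2 matches both bounds, and it applies to learners that know the setting. In this sense, knowing whether delays depend on rewards is worth only logarithmic factors.

## 6 Consequences for Specific Fairness Criteria

For a nondecreasing $f\ge0$, and with the convention $0/0=1$, define
$$\Omega_f(\epsilon)=\sup\{1-f(x)/f(y):\ x\le y,\ \Delta(x,y)\le\epsilon\}.$$

**Theorem 6.** *Consider the merit rule of a nondecreasing $f\ge0$ that is not identically zero, with $\Theta=[0,1]^K$ and $L\le K/2$. Let the delays be reward-independent with a common distribution function $F\not\equiv0$, and put*
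$$V_T=L\max_{t\le T}\ t\,\Omega_f\!\left(\sqrt{\frac{K}{192\,L\,t\,F(t)}}\right).$$
*The minimax expected fairness regret lies between $V_T/72$ and $O(\iota^3V_T+L\iota^2)$. It is $o(T)$ if and only if $f$ is continuous and positive.*

Lipschitz continuity is thus unnecessary for a fixed merit function. This is consistent with the counterexamples of [3, 19], whose Lipschitz constants grow with $T$. Moreover, a rule with linear minimax regret can be easy on most instances, as parts 2 and 3 below show.

**Theorem 7.** *Let $\Theta=[0,1]^K$. The following bounds hold for all $q,q_a\in(0,1]$.*

1. *If $f$ is nondecreasing and $\log f$ is $\kappa$-Lipschitz, then*
$$\Phi_T^{\rm ind}\le\min\Big\{\kappa\sqrt{2KLT/q},\ \ 2\kappa\sqrt{T/q}\sum_a\sqrt{p_a^*}+\kappa^2K/q\Big\}+Ld^*(q),$$
$$\Phi_T^{\rm dep}\le\kappa\sqrt{2KLT}+2\kappa L(1-q)T+Ld^*(q).$$
2. *Let $f(x)=x$. If the average mean $\bar\mu$ is positive and $L\mu_a\le K\bar\mu$ for all $a$, then*
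$$\Phi_T^{\rm ind}\le3\sqrt{KLT/(q\bar\mu)}+Ld^*(q).$$
3. *Consider the rule that selects the best $L$ arms. Suppose each remaining arm has a gap $\delta_a>0$ to the $L$-th largest mean. With $a$ ranging over these remaining arms,*
$$\Phi_T^{\rm ind}\le\sum_a\frac1{q_a\delta_a^2}+L\max_ad_a(q_a).$$

For nondecreasing merit functions that satisfy the assumptions of [3], part 1 applies with $\kappa=M/\lambda$. Up to logarithmic factors and the additive term $L$, the fairness regret bounds compare as follows.

| Delays | Chen et al. [3] | This paper |
|---|---|---|
| reward-independent | $\kappa LK\sqrt T/q+\kappa L^2d^*(q)$ | $\kappa\sqrt{KLT/q}+Ld^*(q)$ |
| reward-dependent | $\kappa LK\big((1-q)T+d^*(q)\sqrt T\big)$ | $\kappa\sqrt{KLT}+\kappa L(1-q)T+Ld^*(q)$ |

For the softmax merit, part 1 replaces $\beta e^\beta$ by $\beta$. Part 2 replaces the minimum merit by the average merit. Part 3 recovers the classical $1/\delta_a^2$ dependence of suboptimal pulls [15], with no dependence on the delays of the optimal arms.

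## 7 Conclusion & Future Work

For substitutable criteria, one modulus determines the fairness regret up to logarithmic factors. It covers the $\sqrt T$ behavior of smooth merit functions, the logarithmic behavior of winner-takes-all selection, and both types of unrestricted delay.

Several questions remain. We have not optimized the constants or the logarithms, and we do not claim that the implied reward regret is optimal. Theorem 5 uses time stamps, and we do not know whether they are needed. Non-monotone merit functions and contextual rules fall outside our assumptions.

## References

1. P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
2. B. Bollobás and A. Thomason. Threshold functions. *Combinatorica*, 1987.
3. Z. Chen, K. Cai, Z. Chen, J. Zhang and J. C. S. Lui. Merit-based fair combinatorial semi-bandit with unrestricted feedback delays. *ECAI*, 2024. arXiv:2407.15439.
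4. D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.
5. R. Gandhi, S. Khuller, S. Parthasarathy and A. Srinivasan. Dependent rounding and its applications to approximation algorithms. *JACM*, 2006.
6. A. Garivier and O. Cappé. The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*, 2011.
7. Z. Han. Regret without optimal-arm feedback under reward-dependent delays. arXiv:2611.11494, 2026.
8. F. Hu, L.-X. Zhang, S. H. Cheung and W. S. Chan. Doubly adaptive biased coin designs with delayed responses. *Canadian Journal of Statistics*, 2008.
9. V. Jacobson. Congestion avoidance and control. *SIGCOMM*, 1988.
10. P. Joulani, A. György and C. Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
11. A. Kelso and V. Crawford. Job matching, coalition formation, and gross substitutes. *Econometrica*, 1982.
12. T. Lancewicki, S. Segal, T. Koren and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.
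13. Y. Liu, G. Radanovic, C. Dimitrakakis, D. Mandal and D. Parkes. Calibrated fairness in bandits. *FAT/ML*, 2017.
14. V. Patil, G. Ghalme, V. Nair and Y. Narahari. Achieving fairness in the stochastic multi-armed bandit problem. *JMLR*, 2021.
15. T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
16. O. Schlisselberg, M. Zhang and Y. Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.
17. S. Sharma, S. Jain and S. Dhamal. Meritocratic fairness via $K$-Shapley values in budgeted combinatorial bandits with full-bandit feedback. arXiv:2605.00762, 2026.
18. A. Singh and T. Joachims. Fairness of exposure in rankings. *KDD*, 2018.
19. L. Wang, Y. Bai, W. Sun and T. Joachims. Fairness of exposure in stochastic bandits. *ICML*, 2021.
20. Y. Yang, H. Zhong, T. Wu, B. Liu, L. Wang and S. S. Du. A reduction-based framework for sequential decision making with delayed feedback. *NeurIPS*, 2023.

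## Appendix A. Proofs of the Theorems

For $p,p'\in\mathcal P$, write $\mathrm{dist}(p,p')=\frac12\|p-p'\|_1=\sum_a(p_a-p'_a)_+$. We use Assumption 1 in the form
$$x\ge y\ \text{ and }\ x_a=y_a\quad\Longrightarrow\quad\pi_a(x)\le\pi_a(y). \tag{2}$$

Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity is subadditive over products and does not increase when the data are processed. Total variation distance is at most $h$.

Two Bernoulli laws have affinity $\sum\sqrt{PQ}=\cos\Delta$. Jensen's inequality gives $\mathrm{kl}\ge-2\log\cos\Delta$. Hence
$$h^2(\mathrm{Ber}(x),\mathrm{Ber}(y))\le\Delta(x,y)^2\le\mathrm{kl}(x,y). \tag{3}$$
Both $|x-y|$ and $|\sqrt x-\sqrt y|$ are at most $\Delta(x,y)$.

### A.1 Proof of Theorem 1

1. For $f>0$, raising $\mu_c$ cannot increase $\theta$, so it cannot increase another arm's share. Assumption 1 is preserved by pointwise limits.
2. The greedy base contains $a$ exactly when the arms preceding $a$ do not span it. Raising $\mu_c$ can only enlarge that set of arms.
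3. Generate the rewards as $\mathbf 1\{\xi_c\le\mu_c\}$ with independent uniform $\xi_c$, and break ties in a random order. For each realization, raising $\mu_c$ cannot make $a$ the winner if it was not already.
4. This is immediate. ∎

### A.2 Proof of Theorem 2

Write $\bar p=\pi(b)$, $\Gamma=\sum_a\gamma_a$ and
$$G_a(A)=\big(\pi_a(b^{A\cup\{a\}})-\bar p_a\big)_+\in[0,1].$$
By (2), $G_a$ is nonincreasing in $A$, and arms outside $S$ gain nothing under $b^S$. The first condition in (1) therefore reads $\gamma_a\le\mathbb E[\mathbf 1\{a\in S\}G_a(S)]$.

*Part 1: The low and high laws.*

Define the *censored outcome* of a pull to be $(R,D)$ if $D\le t$, and a blank otherwise. The first $t$ rounds depend only on censored outcomes. We construct laws whose censored versions satisfy
$$h^2(\text{low},\text{high})\le I_a(\nu_a). \tag{4}$$

In the reward-independent setting, use the means $\mu_a$ and $\nu_a$ with the given delay distribution. Then (4) follows from (3).

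In the reward-dependent setting, the low law sets $R=0$ whenever $D>t$. If $\nu_a\le\mu_a^+(t)$, the high law redraws these late rewards so that the overall mean is $\nu_a$. Neither change affects the censored outcome. If $\nu_a>\mu^+_a(t)$, first set all late rewards to $1$. Then raise the mean from $\mu_a^+(t)$ to $\nu_a$, keeping the conditional law of $D$ given $R$ (chosen arbitrarily where undefined). Again (3) gives (4).

*Part 2: A bound for product priors.*

Let $W$ contain each arm $a$ independently with probability $\rho_a\le1/2$. Give the arms in $W$ their high laws and the others their low laws. We claim that
$$\mathbb E[\mathrm{FR}_T]\ge\frac t8\sum_a\mathbb E\min\{\gamma_a,\ \rho_aG_a(W)\}. \tag{5}$$

Fix $a$ and condition on $W\setminus\{a\}$. Put $G=G_a(W)$ and $g=\min\{\gamma_a,G\}/2$. We may assume $g>0$. The fair share of $a$ is at most $\bar p_a$ if $a$ is low, and it equals $\bar p_a+G$ if $a$ is high. Let $x=t(\bar p_a+g)$ and $\mathcal E=\{X_a(t)\le x\}$.

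Couple the low and high runs, using the same internal randomness and the same outcomes for the other arms. By (1) and (4), the first $\lfloor8x\rfloor$ censored outcomes of arm $a$ can be made equal, except with probability at most $\sqrt{8xI_a(\nu_a)}\le\sqrt{1/8}<3/8$.

In the low run, let $\sigma$ be the first round in which $X_a$ exceeds $x$, or $t+1$ if this does not happen by round $t$. The expected number of pulls of $a$ before round $\sigma$ is at most $x$. By Markov's inequality, this number exceeds $\lfloor8x\rfloor$ with probability at most $1/8$.

Outside these two events, the runs choose the same selection vectors through round $\min\{\sigma,t\}$. Thus
$$\mathbb P_{\rm low}(\mathcal E^c)+\mathbb P_{\rm high}(\mathcal E)\ge1/2.$$

Arm $a$ contributes at least $tg$ to the regret when it is low and $\mathcal E$ fails. It contributes at least $tG/2$ when it is high and $\mathcal E$ holds. Its conditional expected contribution is therefore at least
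$$\tfrac12\min\{tg/2,\ \rho_atG/2\}\ge\tfrac t8\min\{\gamma_a,\rho_aG\}.$$
Summing over the arms proves (5).

If $S$ is deterministic, take $\rho_a=\frac12\mathbf 1\{a\in S\}$. For $a\in S$ we have $G_a(W)\ge G_a(S)\ge\gamma_a$, so (5) gives $t\Gamma/16$.

*Part 3: Replacing a correlated set by an independent one.*

Among all laws of $S$ satisfying the first condition in (1), choose one that minimizes $\mathbb E|S|$. Such a law exists by compactness. It satisfies
$$\gamma_a=\mathbb E[\mathbf 1\{a\in S\}G_a(S)]\quad\text{for all }a.$$
Otherwise we could delete $a$ from $S$ with a small probability, which reduces no other arm's gain. In particular, $\mathbb E\,\mathrm{dist}(\bar p,\pi(b^S))=\Gamma$.

For $r\in[0,1/8]^K$, let $Z$ contain each arm $a$ independently with probability $r_a$, and let $Z$ be independent of $S$. The function $\bar G_a=\mathbb E\,G_a(Z)$ is continuous in $r$. By Brouwer's theorem we can choose $r$ so that $r_a=0$ when $\gamma_a=0$, and otherwise
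$$r_a=\frac{\gamma_a}{\max\{32\bar G_a,\ 8\gamma_a\}}.$$
Then $r_a\bar G_a\le\gamma_a/32$ for all $a$. Call arm $a$ *good* if $\bar G_a\ge\gamma_a/4$. Good arms satisfy $r_a\bar G_a=\gamma_a/32$.

We show that good arms carry most of $\Gamma$. For $a\in S$,
$$G_a(S)-G_a(Z)\le G_a(S)-G_a(S\cup Z)\le\pi_a(b^S)-\pi_a(b^{S\cup Z}).$$
When $b^S$ is raised to $b^{S\cup Z}$, no arm outside $Z\setminus S$ gains, and the total share is conserved. Hence
$$\sum_{a\in S}\big(G_a(S)-G_a(Z)\big)_+\le\sum_{c\in Z\setminus S}\big(\pi_c(b^{S\cup Z})-\pi_c(b^S)\big)\le\sum_{c\in Z}\Big[G_c(Z)+\big(\bar p_c-\pi_c(b^S)\big)_+\Big].$$
The value $G_c(Z)$ does not depend on whether $c\in Z$. So the right side has expectation at most $\Gamma/32+\Gamma/8$. Each arm that is not good contributes at least $\gamma_a-\bar G_a\ge3\gamma_a/4$ to the expectation of the left side. Therefore
$$\sum_{a\text{ good}}\gamma_a\ge\Big(1-\frac5{24}\Big)\Gamma\ge\frac34\Gamma. \tag{6}$$

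*Part 4: From expected gains to typical gains.*

The mean $\bar G_a$ may come from rare events, which the minimum in (5) would discard. Let $k=\lceil\log_2KT\rceil$ and take $\rho_a=r_a/k$. The union of $k$ independent copies of $W$ can be coupled to lie inside $Z$. Since $G_a$ is nonincreasing,
$$\mathbb P(G_a(Z)\ge y)\le\mathbb P(G_a(W)\ge y)^k\qquad\text{for all }y.$$
Take $y=\bar G_a-2^{-k}$. If $y>0$, then $G_a\le1$ implies $\mathbb P(G_a(Z)\ge y)\ge2^{-k}$. Thus $\mathbb P(G_a(W)\ge y)\ge1/2$, which is also true when $y\le0$.

For a good arm it follows that
$$\mathbb E\min\{\gamma_a,\rho_aG_a(W)\}\ge\frac12\Big(\frac{\gamma_a}{32k}-2^{-k}\Big).$$
By (5) and (6), the average regret under the prior is at least
$$\frac{3t\Gamma}{2048k}-\frac{tK2^{-k}}{16}\ge\frac{t\Gamma}{700k}-1.$$
Some instance in the support has at least this regret. ∎

### A.3 Proofs of Theorems 3 and 5

Call stage $j$ *late* if $\tau_j\ge1$. When we discuss such a stage, $b$ and $I_a$ refer to the scale $\tau_j$ in the setting under consideration.

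*Part 1: Confidence bounds.*

**Lemma 8.** *In each case covered by Theorems 3 and 5, with probability at least $1-1/T$, all late stages $j$ and all arms $a$ satisfy*
$$U_{j,a}\ge b_a\qquad\text{and}\qquad c_{j,a}\,I_a(U_{j,a})\le16\iota. \tag{7}$$

*Proof.* We use two standard facts.

(i) Let indicators $Y_r$ have conditional means $y_r$. Then $\exp\sum_r(y_r/2-Y_r)$ is a supermartingale. By Ville's inequality, except with probability $e^{-\iota}$, we have $\sum_ry_r\le2\sum_rY_r+2\iota$ at all times.

(ii) Take $n$ independent Bernoulli variables of mean $x\in\Theta_a$. By Chernoff's bound, $n\,\mathrm{kl}(\hat\mu,x)\le\iota$ except with probability $2e^{-\iota}$. In that case their index $U$ satisfies $U\ge x$. By (3) and the triangle inequality, it also satisfies $n\Delta(x,U)^2\le4\iota$.

*Reward-independent delays.* In Algorithm 1, each reward may be drawn at the moment it is reported. The sample is thus a prefix of an i.i.d. sequence of mean $\mu_a$. In Algorithm 2, it is a prefix of the i.i.d. sequence of rewards whose delay is at most $\tau_j$. Apply (ii) to all such prefixes.

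In both algorithms the sample includes every pull made by round $t_{j-2}$ with delay at most $\tau_j$. By (i), its size $n$ satisfies $F_a(\tau_j)X_a(t_{j-2})\le2n+2\iota$. Since $\Delta^2\le5/2$,
$$c_{j,a}I_a(U_{j,a})\le(2n+2\iota+1)\,\Delta(\mu_a,U_{j,a})^2\le8\iota+\tfrac52(2\iota+1)\le16\iota .$$

*Reward-dependent delays.* Let $U(k_1,k_0)$ be the index of a sample with $k_1$ ones and $k_0$ zeros. For $0<x<1$,
$$n\,\mathrm{kl}(\hat\mu,\max\{x,\hat\mu\})=\sup_{0<y\le x}\Big[k_1\log\frac yx+k_0\log\frac{1-y}{1-x}\Big].$$
So $U$ is nondecreasing in $k_1$ and nonincreasing in $k_0$. If arm $a$ was pulled $N$ times by round $t_{j-2}$, then $k_0+k_1\le N$, and
$$U(k_1,N-k_1)\le U_{j,a}\le U(N-k_0,k_0).$$

The left side is the index of the first $N$ values of $\mathbf 1\{R=1,D\le\tau_j\}$, which are i.i.d. with mean $\mu_a^-(\tau_j)$. The right side is the index of the first $N$ values of $1-\mathbf 1\{R=0,D\le\tau_j\}$, which are i.i.d. with mean $\mu^+_a(\tau_j)$.

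Applying (ii) to all prefixes gives $U_{j,a}\ge b_a$ and $NI_a(U_{j,a})\le4\iota$. By (i), $X_a(t_{j-2})\le2N+2\iota$. The same computation as before gives (7).

In every case, a union bound over arms, delay thresholds and prefix lengths gives failure probability at most $6KT^2e^{-\iota}=1/T$. ∎

The rest of the proof is deterministic and assumes (7). We also use
$$\mathrm{dist}(\pi(b),p^*)\le\omega(\tau_j). \tag{8}$$
In the reward-independent setting the left side is zero. In the reward-dependent setting $I_a(\mu_a)=0$, so $\nu=\mu$ with $S$ the set of all arms gives a witness of that value.

*Part 2: The regret of one stage.*

Fix a late stage $j$ and drop the subscript $j$. Put $\bar p=\pi(b)$ and $E=\sum_t\mathrm{dist}(p_t,\bar p)$, where $t$ ranges over the stage.

Let $e_a$ be the exposure that arm $a$ receives in its open rounds. Then $e_a\le c_a+1\le2c_a$. Let $\chi_a=1$ if $a$ is closed in some round of the stage, and $\chi_a=0$ otherwise. Call $a$ *starved* if $c_a<3s\bar p_a$, and let $B$ be the set of starved arms.

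Let $O_t$ be the set of open arms in round $t$. Let $x_t$ equal $U$ on $O_t$ and $b$ elsewhere, so that $x_t\ge b$ and $x_t\ge z_t$. By (2),
$$\pi_a(x_t)\le p_{t,a}\quad(a\in O_t),\qquad\pi_a(x_t)\le\bar p_a\quad(a\notin O_t). \tag{9}$$
The triangle inequality through $\pi(x_t)$ gives
$$\mathrm{dist}(p_t,\bar p)\le\sum_{a\in O_t}\big(\pi_a(x_t)-\bar p_a\big)_++\sum_{a\notin O_t}\bar p_a . \tag{10}$$

The open arms that are not starved form a witness. For $a\in B$, set $\nu_a=b_a$ and $\gamma_a=0$. For $a\notin B$, set $\nu_a=U_a$ and
$$\gamma_a=\frac1s\sum_{t:\,a\in O_t}\big(\pi_a(x_t)-\bar p_a\big)_+ .$$
Let $S=O_t$ for a uniformly random round of the stage, with $S=\emptyset$ for rounds beyond $T$.

We have $b^{O_t}\le x_t$, with equality at each $a\notin B$. So (2) gives the first condition in (1). For the second, (9) gives $s\gamma_a\le e_a\le2c_a$. By (7), each $a\notin B$ then satisfies
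$$\tau(\bar p_a+\gamma_a)I_a(U_a)\le\frac\tau s\cdot3c_aI_a(U_a)\le\frac{48\iota}{3072\iota}=\frac1{64}.$$
For $a\in B$ we have $I_a(\nu_a)=0$. Hence $\sum_a\gamma_a\le\omega(\tau)$, and summing (10) over the stage gives
$$E\le s\,\omega(\tau)+\sum_{a\in B}e_a+\sum_a\chi_a\,s\bar p_a .$$

If $a\notin B$ and $\chi_a=1$, then $a$ receives exposure at least $c_a\ge3s\bar p_a$ during the stage. It therefore contributes at least $2s\bar p_a$ to $E=\sum_a\sum_t(p_{t,a}-\bar p_a)_+$. Such arms account for at most $E/2$ of the last sum, and so
$$E\le2s\,\omega(\tau)+2\sum_{a\in B}(e_a+\chi_as\bar p_a).$$

A starved arm with $\bar p_a>2p_a^*$ satisfies
$$e_a+\chi_as\bar p_a\le7s\bar p_a\le14s(\bar p_a-p_a^*).$$
By (8), these terms total at most $14s\,\omega(\tau)$. Every other starved arm belongs to
$$B_j'=\{a:c_{j,a}<6s_jp_a^*\}.$$
Using (8) once more, we conclude that
$$\sum_{t\in\text{stage }j}\mathrm{dist}(p_t,p^*)\le31s_j\,\omega(\tau_j)+2\sum_{a\in B'_j}\big(e_{j,a}+2\chi_{j,a}s_jp_a^*\big). \tag{11}$$

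*Part 3: Charging starved arms to their own deficit.*

Fix an arm $a$ and put $\ell=\log_2(T+1)$. If $\chi_{j,a}=1$, then $X_a+1$ at least doubles between round $t_{j-2}$ and the end of stage $j$. This can happen for at most $\ell$ stages of each parity, so $\sum_j\chi_{j,a}\le2\ell$.

Let $i$ be the last late stage with $a\in B'_i$, if there is one. Allowances and stage lengths are nondecreasing, so
$$\sum_{j\le i}e_{j,a}\le X_a(t_{i-2})+2c_{i-1,a}+2c_{i,a}\le5c_{i,a}\le30s_ip_a^*.$$
Over all late stages, arm $a$ thus contributes at most $(60+8\ell)s_ip_a^*$ to the last term of (11).

Since stage $i$ is late, $t_{i-2}\ge m(s_{i-1}-1)\ge ms_i/6$. The deficit of arm $a$ therefore satisfies
$$\sum_{t\le T}(p_a^*-p_{t,a})_+\ge t_{i-2}\,p_a^*-X_a(t_{i-2})\ge(m/6-6)\,s_ip_a^*\ge2(60+8\ell)\,s_ip_a^*.$$
The deficits of all arms sum to $\mathrm{FR}_T/2$. Hence the last terms of (11) sum to at most $\mathrm{FR}_T/4$.

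The stages that are not late have $s_j<3072\iota$, so they cover $O(\iota^2)$ rounds. Summing (11) and rearranging gives
$$\mathrm{FR}_T\le O(L\iota^2)+124\sum_{j\text{ late}}s_j\,\omega(\tau_j). \tag{12}$$

In a late stage $s_j\le6144\,\iota\,\tau_j$, so each summand is $O(\iota\Phi_T)$. There are $O(m\log(T+1))=O(\iota^2)$ stages. The event that (7) fails adds at most $2L$ to the expected regret. This proves both theorems. ∎

### A.4 Proof of Theorem 6

We first record an inequality for merit rules. If $x\ge b$, the multiplier at $x$ is at most the multiplier at $b$. Hence $\pi_a(b)\ge\pi_a(x)f(b_a)/f(x_a)$, and this extends by limits to functions with zeros.

For a witness, put $w_a=\pi_a(b)+\gamma_a$, so that $\sum_aw_a\le2L$. If $\gamma_a>0$, some realization of $S$ contains $a$ and has $\pi_a(b^S)\ge w_a$. Therefore
$$\gamma_a\le w_a\big(1-f(b_a)/f(\nu_a)\big). \tag{13}$$

*Part 1: Upper bound.*

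Let $\epsilon_t=\sqrt{K/(192LtF(t))}$. By (1), $\Delta(\mu_a,\nu_a)\le\epsilon_t\sqrt{3L/(Kw_a)}$.

The function $\Omega_f$ is subadditive, because $1-uv\le(1-u)+(1-v)$ for $u,v\in[0,1]$. So $\Omega_f(r\epsilon)\le(1+r)\Omega_f(\epsilon)$ for all $r>0$. By (13) and Cauchy–Schwarz,
$$\sum_a\gamma_a\le\Omega_f(\epsilon_t)\sum_a\Big(w_a+\sqrt{3Lw_a/K}\Big)\le5L\,\Omega_f(\epsilon_t).$$
Thus $\Phi_T^{\rm ind}\le5V_T$, and Theorem 3 applies.

*Part 2: Lower bound.*

Take $x\le y$ with $\Delta(x,y)\le\epsilon_t$ and $f(y)>0$. Give every arm the mean $x$, and raise a fixed set $S$ of $n=\lfloor K/2\rfloor\ge L$ arms to $y$. Each raised arm receives at most $L/n\le\min\{1,3L/K\}$. So (1) holds with $\gamma_a$ equal to the gain of arm $a$, and
$$\sum_a\gamma_a=\frac{Ln(K-n)\,(f(y)-f(x))}{K\,\big(nf(y)+(K-n)f(x)\big)}\ge\frac{2L}9\Big(1-\frac{f(x)}{f(y)}\Big).$$
The deterministic case of Theorem 2 gives the lower bound $V_T/72$.

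*Part 3: Sublinear regret.*

If $f$ is discontinuous or has a zero, then $\inf_{\epsilon>0}\Omega_f(\epsilon)>0$. In that case $V_T$ is linear in $T$.

Otherwise $\Omega_f(\epsilon_t)\to0$, so $\omega(t)\to0$ uniformly in $\mu$. In (12), the stages that start before round $\sqrt T$ contribute $O(L\sqrt T)$. For all later stages, $\tau_j\to\infty$ uniformly as $T\to\infty$. The regret is therefore $o(T)$. ∎

### A.5 Proof of Theorem 7

Scales $t$ below the stated delay quantile satisfy $t\,\omega(t)\le Lt$, which gives the last term of each bound. Now consider a witness at any other scale $t\le T$.

*Part 1: Log-Lipschitz merit.*

For reward-independent delays, (1) and (13) give
$$\gamma_a\le\kappa w_a\Delta(\mu_a,\nu_a)\le\kappa\sqrt{w_a/(tq)}.$$
Cauchy–Schwarz gives the first expression in the minimum. For the second, use $w_a=p_a^*+\gamma_a$ to get
$$\gamma_a\le\kappa\sqrt{\frac{p_a^*}{tq}}+\frac{\gamma_a}2+\frac{\kappa^2}{2tq},$$
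then rearrange and sum over $a$.

For reward-dependent delays, $\mu_a^+(t)-\mu_a^-(t)\le1-q$. So $\nu_a-b_a\le1-q+\sqrt{I_a(\nu_a)}$, and
$$\gamma_a\le\kappa(1-q)w_a+\kappa\sqrt{w_a/t}.$$
Summing over $a$ gives the claim.

*Part 2: Identity merit.*

Here $p_a^*=\theta\mu_a$ with $\theta=L/(K\bar\mu)$. Raising means cannot increase the multiplier. With $\Delta=\Delta(\mu_a,\nu_a)$, we get
$$\gamma_a\le\theta(\nu_a-\mu_a)\le\theta\big(2\sqrt{\mu_a}\,\Delta+\Delta^2\big).$$
By (1), $\Delta^2\le1/(tqw_a)$, and also $w_a\ge\max\{\theta\mu_a,\gamma_a\}$. If $\gamma_a>0$, this gives
$$\gamma_a\le2\sqrt{\theta/(tq)}+\theta/(tq\gamma_a).$$
Hence $\gamma_a\le3\sqrt{\theta/(tq)}$. Summing over $a$ and multiplying by $t$ gives the claim.

*Part 3: Best $L$ arms.*

The optimal arms already have share $1$ and cannot gain. Any other arm can gain only if $\nu_a-\mu_a\ge\delta_a$. In that case (1) gives $t\gamma_a\le1/(q_a\delta_a^2)$. ∎
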